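\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{A Memory Lower Bound for Learning-Enabled Robust Control\\ with Noisy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kjellqvist and Rantzer showed that $2N$ recursively computed numbers suffice for bounded $\ell_2$-gain control of $N$ scalar linear models with noisy measurements. We show that almost all of this memory can be necessary. We consider deterministic, possibly time-varying controllers whose state updates are continuous, or semialgebraic with a complexity bound fixed in advance. For every $N\ge4$ we construct $N$ scalar models and a gain bound that an explicit continuous controller meets with $2N-2$ states, and that no controller in the class meets with fewer than $2N-6$. If second-order models whose output is pure noise are admitted, using fewer than $2N-2$ states can raise the gain by any prescribed factor.
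\end{abstract}

\section{Introduction}
A controller that learns has to keep books, and its designer would like them short. In minimax adaptive control \citep{DB94,Vin04}, the books record how well each candidate model explains the past. With exact state measurements one Gram matrix of the data serves all candidates, however many there are \citep{Ran21}. With noisy measurements, \citet{KR22} run one $\mathcal H_\infty$-observer \citep{BB95} and one cumulative cost per model. They prove that feedback from these $2N$ numbers can meet every gain bound that is achievable for $N$ scalar models. \citet{KR24} extend this finite-dimensional form of the information state of \citet{JB95} to multivariable systems. One might hope to do with much less. In supervisory control, all candidate estimators can share one state of fixed dimension \citep{Mor96}, and a controller need not compute an information state at all, provided that it meets the bound. Lower bounds are known for the adaptive gain itself \citep{MR03}. It is also known that linear time-invariant compensators for low-order plants can need high order, in strong stabilization \citep{SS86} and in $\ell_1$-optimal control \citep{MB86}. We know of no earlier lower bound, growing with $N$, on the memory of nonlinear controllers in the present problem. We prove a worst-case bound of $2N-6$ states which:
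\begin{enumerate}
\item holds for scalar models, in the setting of \citet{KR22},
\item covers all deterministic time-varying controllers whose state updates are continuous, or semialgebraic of bounded complexity, which allows for switching,
\item is attained to within four states, on the same models, by an explicit controller.
\end{enumerate}

\subsection{Contributions and Outline}
Section~\ref{sec:prob} defines the controller class and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:models} constructs the models. Along one critical measurement sequence, $N-2$ of them take turns at limiting the input, for two steps each. The two limits reveal the observer state and the cumulative cost of the model that sets them. In Section~\ref{sec:upper} we show that a saturated controller meets the gain bound. In Section~\ref{sec:lower} we show that every controller that meets it must nearly attain all these limits, and so must remember what they reveal. Section~\ref{sec:second} treats second-order models, for which the penalty for a short memory can be arbitrarily large.

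\section{Notation}
Signals vanish before the initial time, and $\|y\|_t^2=\sum_{\tau\le t}|y(\tau)|^2$. When we move the origin of time, this sum still includes the whole past. A \emph{record} is a finite sequence of measurements. The Euclidean norm is $|\cdot|$, and inequalities and maxima of vectors are entrywise. A map is \emph{semialgebraic of complexity at most $D$} if its graph is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. Their coefficients are unrestricted.

\section{Guaranteed $\ell_2$ Gain with Limited Memory}\label{sec:prob}
Let $\M\subset\R^3$ be finite. The plant is
\begin{equation}\label{eq:sys}
x(t+1)=ax(t)+bu(t)+w(t),\qquad y(t)=cx(t)+v(t),\qquad t\ge0,
\end{equation}
where $M=(a,b,c)\in\M$ is unknown. A causal controller chooses $u(t)$ as a function of $y(0),\dots,y(t)$. It \emph{achieves level $\gamma$} if
\begin{equation}\label{eq:gain}
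\|x\|_t^2\le\gamma^2\|w\|_{t-1}^2+\gamma^2\|v\|_t^2+P_Mx(0)^2
\end{equation}
for all $t$, $w$, $v$, $x(0)$ and $M\in\M$, where $P_M>0$ solves
\begin{equation}\label{eq:ric}
\frac1{P_M}=\frac{a^2}{P_M+\gamma^2c^2-1}+\frac1{\gamma^2}.
\end{equation}
This is the criterion of \citet{KR22}. The models in Theorem~\ref{thm:main} will have $\gamma|c|>1$, which makes $P_M$ unique. We say that the controller has \emph{gain at most $\gamma$} if \eqref{eq:gain} holds whenever $x(0)=0$. This is a weaker requirement.

A controller \emph{with $d$ states} has the form
\begin{equation}\label{eq:ctrl}
\xi(t+1)=f_t(\xi(t),y(t)),\qquad u(t)=h_t(\xi(t),y(t)),\qquad \xi(t)\in\R^d,
\end{equation}
with $\xi(0)$ fixed. Any dependence of the update on $u(t)$ is absorbed in $f_t$. We call the controller \emph{$D$-regular} if all $f_t$ are continuous, or if all $f_t$ are semialgebraic of complexity at most $D$.

\begin{theorem}[Memory bound]\label{thm:main}
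For all integers $N\ge4$ and $D\ge1$ there are a set $\M$ of $N$ scalar models and numbers $0<\gamma<\gamma'$ with the following properties.
\begin{enumerate}
\item[(i)] A time-invariant controller with $2N-2$ states achieves level $\gamma$. Its maps $f,h$ are continuous and semialgebraic, with complexity bounded in terms of $N$ alone.
\item[(ii)] Every $D$-regular controller with gain at most $\gamma'$ has at least $2N-6$ states.
\end{enumerate}
\end{theorem}

\begin{remark}
Some restriction on $f_t$ is unavoidable, since the digits of one real number can store a whole record. For large $D$ the class contains the switching controller of \citet[Section~5]{KR22}. Their general result on $2N$ states asserts no regularity of the feedback law, so part (i) is needed to show that part (ii) is not vacuous.
\end{remark}

\begin{remark}
The parameters of the models span many orders of magnitude, and our proof gives a ratio $\gamma'/\gamma$ very close to one. We do not claim a loss by a fixed factor for scalar models.
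\end{remark}

Regularity enters only through the next lemma. This use of the Borsuk--Ulam theorem is standard in the theory of nonlinear widths \citep{DHM89}.

\begin{lemma}[Collisions]\label{lem:coll}
Given integers $k,T,D\ge1$, there is $\eta>0$ with the following property. Start a $D$-regular controller with $d<k$ states at any time and state. Feed it a record of length $T$ that depends affinely on $z\in\R^k$. Then two points $z,z'$ of the unit ball with $|z-z'|\ge\eta$ lead to the same final state.
\end{lemma}

\begin{proof}
Let $F(z)\in\R^d$ be the final state. By the Borsuk--Ulam theorem, a continuous map from a sphere in $\R^k$ to $\R^d$ identifies two antipodal points. So it suffices to find a closed ball of diameter $\eta$, inside the unit ball, on which $F$ is continuous. Only the semialgebraic case needs an argument.

A semialgebraic map is continuous off a set with empty interior. By quantifier elimination, the discontinuity set of $F$ is described by polynomials whose number and degrees are bounded in terms of $k,T,D$; see \citet{BCR98} for both facts. As this set has empty interior, the product of the nonzero describing polynomials vanishes on it. Every nonzero polynomial is free of zeros on some closed ball inside the unit ball, and that ball also serves all nearby polynomials. Normalized polynomials of bounded degree form a compact set, so finitely many balls serve them all.
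\end{proof}

\section{A model set that reads out the memory}\label{sec:models}
We use the following result of \citet[Lemma~3 and the proof of Theorem~5, arXiv version]{KR22}. Suppose that $P=P_M>1$, and put $X=P+\gamma^2c^2-1$ and $\hat a=aP/X$. Starting from $\hat x(0)=l(0)=0$, let
\begin{align*}
\hat x(t+1)&=\hat a\hat x(t)+bu(t)+\gamma^2ac\,y(t)/X,\\
l(t+1)&=l(t)-P\hat x(t)^2-\gamma^2y(t)^2+\bigl(P\hat x(t)+\gamma^2c\,y(t)\bigr)^2/X.
\end{align*}
Then, for given $u$ and $y$, and with $w,v$ determined by \eqref{eq:sys},
\begin{equation}\label{eq:past}
l(t+1)=\max_{x(0),\dots,x(t)}\bigl\{\|x\|_t^2-\gamma^2\|w\|_{t-1}^2-\gamma^2\|v\|_t^2-Px(0)^2\bigr\}.
\end{equation}
Completing the square, as in \citet[Lemma~1]{KR24}, gives a form that is easier to design with.

\begin{lemma}[Prediction form]\label{lem:pred}
Let $c\ne0$ and $P>1$. Define $G>0$, the prediction $p$ and the error $e=y-p$ by $G^2=\gamma^2c^2P/X$, $p(0)=0$ and
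\[
p(t+1)=-\hat a\,e(t)+\frac{P}{P-1}\bigl(ay(t)+bc\,u(t)\bigr).
\]
Then $l(t+1)=\frac{P-1}{Pc^2}\bigl(\|p\|_t^2-G^2\|e\|_t^2\bigr)$. A controller achieves level $\gamma$ for this model if and only if $\|p\|_{t+1}\le G\|e\|_t$ for all $t$ and all records.
\end{lemma}

\begin{proof}
Put $p=cP\hat x/(P-1)$. Substitution gives the recursion for $p$ and shows that
\[
l(t+1)-l(t)=\frac{P}{P-1}\hat x(t)^2-\frac{\gamma^2(P-1)}{X}e(t)^2 .
\]
Summing proves the formula for $l$. The last claim follows from \eqref{eq:past}, because $l(t+2)$ is largest when $y(t+1)=p(t+1)$.
\end{proof}

\begin{lemma}[Two kinds of models]\label{lem:real}
Let $\beta\ge4$, $2\le G'\le\gamma/2$ and $1<\Gamma<\gamma$. Each of the following occurs for some model with $b\ne0$, $\gamma c>1$ and $P>1$:
\begin{enumerate}
\item[(a)] $G=G'$ and $p(t+1)=\alpha e(t)-\beta(y(t)-u(t))$, where $\alpha=-\hat a$ and $\frac12\le\alpha\beta\le2$;
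\item[(b)] $G=\Gamma$, $\hat a=0$ and $p(t+1)=u(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $P\in[G'^2,2G'^2]$ and put
\[
a=-\frac{\beta(P-1)}P,\qquad X=\frac{a^2P}{1-P/\gamma^2},\qquad \alpha=\frac{\beta(P-1)}X=\frac{P(1-P/\gamma^2)}{\beta(P-1)}.
\]
Then $\frac12\le\alpha\beta\le2$. By the intermediate value theorem, some such $P$ has $P(1-\alpha/\beta)=G'^2$. For this $P$ we have $X-P+1=XG'^2/P>1$. Define $c>0$ by $\gamma^2c^2=X-P+1$, and let $b=-a/c$. Then \eqref{eq:ric} and (a) hold.

For (b), take $a=0$, so that $P=\gamma^2$. As $\gamma c$ ranges over $(1,\infty)$, $G$ ranges over $(1,\gamma)$. Choose $c$ so that $G=\Gamma$, and then $b=(P-1)/(cP)$.
\end{proof}

Put $n=N-2$, $T=2n$ and $H=2T$. We choose three parameters in order: $\rho>0$ small, $R$ large, and $\eps>0$ small. The first two depend only on $N$, and the last on $N$, $R$ and $D$. Statements in Sections~\ref{sec:models}--\ref{sec:lower} are made under this convention. The letter $C$ denotes positive constants that depend on $N$ but not on $R$ or $\eps$. The letter $K$ denotes positive constants that may also depend on $R$, but not on $\eps$. Both may change from line to line.

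For $1\le j\le n$ let $G_j=R^{n+2-j}$ and $t_j=T+2j-2$. We say that $j$ is \emph{on duty} at times $t_j$ and $t_j+1$. Define an increasing sequence by $r(T-1)=0$, $r(H-1)=1/R$, $r(H)=1$ and
\[
r(t)=G_j\,r(t-1)\quad\text{if $T<t<H$ and $j$ is on duty at $t$.}
\]
Put $\beta_j=G_j/r(t_j)$, so that $\beta_j\ge R\beta_{j+1}$ and $\beta_n\ge R$. For $T\le t\le H$,
\begin{equation}\label{eq:duty}
G_j\max\{1/\beta_j,\,r(t-1)\}\ \begin{cases}=r(t)&\text{if $j$ is on duty at $t$,}\\ \ge R\,r(t)&\text{otherwise.}\end{cases}
\end{equation}
Indeed, $r(t_j)\ge Rr(t)$ for $t<t_j$, and $G_jr(t-1)\ge Rr(t)$ for $t>t_j+1$. Finally, let
\[
g=\eps^{-4},\qquad G_0=5g,\qquad \beta_0=\eps^{2-4T},\qquad \gamma=2G_0.
\]

The set $\M$ has one model of kind (a) for each pair $(\beta_j,G_j)$, $0\le j\le n$. We call model $0$ the \emph{clock} and models $1,\dots,n$ the \emph{guards}. The last model, the \emph{target}, is of kind (b), with $\Gamma$ given in \eqref{eq:Gamma} below. Write $\sigma=y-u$ and
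\begin{equation}\label{eq:rec}
p_j(t+1)=\alpha_je_j(t)-\beta_j\sigma(t),\qquad e_j=y-p_j,\qquad e_*(t)=y(t)-u(t-1).
\end{equation}
By Lemma~\ref{lem:pred}, level $\gamma$ is achieved if and only if, for all $t$ and all records,
\begin{equation}\label{eq:con}
\|p_j\|_{t+1}\le G_j\|e_j\|_t\quad(0\le j\le n),\qquad\qquad \|u\|_t\le\Gamma\|e_*\|_t.
\end{equation}
The target prefers $\sigma=y$, and all other models prefer $\sigma=0$. After a suitable jump in $y$, the clock keeps $\sigma$ negligible for $T$ steps. The guards then limit its growth, one after the other. We will choose $\Gamma$ so that the target can only just tolerate the wait.

\subsection{The critical record}
The numbers $\alpha_1,\dots,\alpha_n$ depend on $\eps$ through $\gamma$. All estimates in this subsection are uniform over the compact set $\frac12\le\alpha_j\beta_j\le2$, and hence independent of $\eps$.

Consider the quotient $\sum_{t=0}^{H-1}y(t)^2\big/\sum_{t=0}^{H-1}(y(t)-y(t-1))^2$, with $y(-1)=0$. The tridiagonal matrix of its denominator has the positive eigenvector
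\[
y^\circ(t)=\frac{\sin((t+1)\theta)}{\sin\theta},\qquad\theta=\frac{\pi}{2H+1}.
\]
By the Perron--Frobenius theorem, the maximum $\Gamma_\circ^2>1$ of the quotient is attained exactly at the nonzero multiples of $y^\circ$. Note that $1=y^\circ(0)<\dots<y^\circ(H-1)\le H$. Define
\[
\Y=\bigl\{y\in\R^H:\ y(0)=1,\ \max_t|y(t)-y^\circ(t)|\le\rho\bigr\},
\]
\[
J(y,\sigma)=\frac{\sum_{t=0}^{H-1}(y(t)-\sigma(t))^2}{1+\sum_{t=1}^{H-1}(y(t)-y(t-1)+\sigma(t-1))^2}.
\]
This is the ratio that the target constrains. For small $\rho$ all the expressions being squared are positive, so
\begin{equation}\label{eq:Jmon}
\partial J/\partial\sigma(t)\le-1/C\qquad\text{on }\Y\times[-\rho,\rho]^H .
\end{equation}

Given $y\in\Y$, $q\in\R$ and $\sigma$, run \eqref{eq:rec} from $p_j(0)=-q$. Put
\[
W_j(t)=\sum_{\tau=0}^t\bigl(e_j(\tau)^2-G_j^{-2}p_j(\tau)^2\bigr),\qquad
\varphi_t(y,q,\sigma)=\frac{G_j\sqrt{W_j(t)}+\alpha_j|e_j(t)|}{\beta_j},
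\]
where in the second formula $j$ is on duty at $t$. Thus $\varphi_t$ is the largest $|\sigma(t)|$ that this guard permits if times before $0$ are ignored. It depends on $\sigma$ only through $\sigma(0),\dots,\sigma(t-1)$.

\begin{lemma}[Monotone limits]\label{lem:mon}
Let $y\in\Y$, let $j$ be on duty at $t$, and let $q$ and the entries of $\sigma$ lie in $[-\rho,\rho]$. Then $W_j(t)\ge\frac12$, $\varphi_t$ is $K$-Lipschitz, and $e_j(t)>0$ if $\sigma(t-1)\ge0$. If $|q|\le q'\le\rho$ and $|\sigma(\tau)|\le\sigma'(\tau)\le\rho$ for all $\tau<t$, then $\varphi_t(y,q,\sigma)\le\varphi_t(y,q',\sigma')$.
\end{lemma}

\begin{proof}
We drop the index $j$. Since $p=y-e$ and $e(0)=1+q$,
\[
W\ge(1-2G^{-2})e(0)^2-2G^{-2}|y|^2\ge\tfrac12.
\]
This also gives the Lipschitz bound. Put $s(0)=q$ and $s(\tau)=\beta\sigma(\tau-1)$. Then $e(\tau)=y(\tau)+s(\tau)-\alpha e(\tau-1)$, with $e(-1)=0$. For large $R$ we have $y(\tau)\le\beta\rho$, so $|e(\tau)|\le4\beta\rho$ and $\alpha|e(\tau)|\le8\rho$. If $s(\tau)\ge0$, it follows that $e(\tau)\ge1-9\rho$ and
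\[
\frac{\partial W}{\partial s(\tau)}=2\sum_{k=0}^{t-\tau}(-\alpha)^k\bigl[(1-G^{-2})e(\tau+k)+G^{-2}y(\tau+k)\bigr]\ge2(1-9\rho-16\rho)\ge1 .
\]
Now raise one coordinate from $s(\tau)$ to $s'(\tau)\ge|s(\tau)|$, and let $\Delta$ be the increment. As $W$ is quadratic, it changes by $\Delta$ times its derivative at the midpoint. The midpoint is nonnegative, so $W$ grows by at least $\Delta$. Since $\sqrt W\le4\beta\rho\sqrt H$, the term $G\sqrt W$ grows by at least $G\Delta/(8\beta\rho\sqrt H)\ge\alpha\Delta$. The term $\alpha|e(t)|$ changes by at most $\alpha\Delta$. Repeat this for each coordinate.
\end{proof}

The \emph{reference response} $\bar\sigma=\bar\sigma_y$ waits for $T$ steps and then uses all the room it is given:
\[
\bar\sigma(t)=0\quad(0\le t<T),\qquad\bar\sigma(t)=\varphi_t(y,0,\bar\sigma)\quad(T\le t<H).
\]
Since $\varphi_t\le CG_j(1/\beta_j+\max_{\tau<t}|\sigma(\tau)|)$, induction with \eqref{eq:duty} gives
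\begin{equation}\label{eq:ref}
0<\bar\sigma(t)\le Cr(t)\le C/R\le\rho/2\qquad(T\le t<H).
\end{equation}
By Lemma~\ref{lem:mon}, $\bar\sigma_y$ is smooth in $y$ and the $\alpha_j$. Let $y^*$ maximize $J(y,\bar\sigma_y)$ over $\Y$, and complete the definition of $\M$ by
\begin{equation}\label{eq:Gamma}
\Gamma_*^2=J(y^*,\bar\sigma_{y^*}),\qquad\Gamma^2=\Gamma_*^2+\sqrt\eps .
\end{equation}
By \eqref{eq:ref}, $\Gamma_*\to\Gamma_\circ$ and $y^*\to y^\circ$ as $R\to\infty$. We may therefore assume that $1<\Gamma<\gamma$ and $|y^*-y^\circ|\le\rho/2$. The maximum is then in the relative interior of $\Y$, and Taylor's theorem gives
\begin{equation}\label{eq:flat}
\Gamma_*^2-K|y-y^*|^2\le J(y,\bar\sigma_y)\le\Gamma_*^2\qquad(y\in\Y).
\end{equation}
So a perturbation of $y^*$ gives the controller only second-order slack. The next lemma shows that in many directions it changes the reference response to first order.

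\begin{lemma}[Read-out]\label{lem:rank}
At every $y\in\Y$, the Jacobian of $(\bar\sigma(T),\dots,\bar\sigma(H-1))$ with respect to $(y(1),\dots,y(T-1))$ has at least $2n-2$ singular values that are at least $1/K$.
\end{lemma}

\begin{proof}
By compactness it suffices to show that the rank is at least $2n-2$. Hold $y(T),\dots,y(H-1)$ fixed and drive guard $j$ by $\bar\sigma$, with $q=0$. Then $p_j(t_j+1)=-G_j\sqrt{W_j(t_j)}$, so $W_j(t_j+1)=e_j(t_j+1)^2$ and
\[
\beta_j\bar\sigma(t_j+1)=(G_j+\alpha_j)\,e_j(t_j+1).
\]
Thus $\bar\sigma$ determines $e_j$ and $W_j$ at time $t_j+1$. As $\alpha_j\ne0$, we can run \eqref{eq:rec} backwards and express $e_j(T-1)$ and $W_j(T-1)$ as polynomials in $\bar\sigma$. Since
\[
W_j(T-1)=(1-\alpha_j^2G_j^{-2})\sum_{t<T}e_j(t)^2+\alpha_j^2G_j^{-2}e_j(T-1)^2,
\]
both of the following are polynomials in $\bar\sigma$:
\begin{align*}
e_j(T-1)&=\sum_{k=0}^{T-1}(-\alpha_j)^k\,y(T-1-k),\\
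(1-\alpha_j^2)\sum_{t<T}e_j(t)^2+\alpha_j^2e_j(T-1)^2&=\sum_{0\le t,\tau<T}(-\alpha_j)^{|t-\tau|}y(t)y(\tau).
\end{align*}
It remains to bound the rank of the gradients of these $2n$ functions.

The gradients are $\sum_k(-\alpha_j)^k\mathbf 1_{T-1-k}$ and $2\sum_k(-\alpha_j)^kV_k$. Here $\mathbf 1_t$ is a coordinate vector, $V_0(t)=y(t)$, and $V_k(t)=y(t-k)+y(t+k)$ for $k\ge1$, where terms with indices outside $[0,T-1]$ are omitted. The $\alpha_j$ are distinct and $O(1/R)$. Taking divided differences in $\alpha$, we find in the span of the gradients vectors within $O(1/R)$ of
\[
\mathbf 1_n,\dots,\mathbf 1_{T-1},\ V_0,\dots,V_{n-1}.
\]
Rank cannot drop under small perturbations, so it suffices to examine these vectors at $y=y^\circ$. On the coordinates $1\le t\le n-1$ and for $3\le k\le n-1$,
\[
V_k(t)-2\cos(k\theta)V_0(t)=\begin{cases}0,&t\ge k-1,\\ 1,&t=k-2.\end{cases}
\]
Also $V_0(n-1)\ne0$. By triangularity the $V_k$ have rank at least $n-2$ on these coordinates. The $n$ coordinate vectors vanish there, so the total rank is at least $2n-2$.
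\end{proof}

\section{Saturated control}\label{sec:upper}
Our controller keeps $|u|$ as small as the guards and the clock allow. For $1\le j\le n$ let
\[
S_j(t)=\|e_j\|_{t-1}^2-G_j^{-2}\|p_j\|_t^2,\qquad\omega_j(t)=\sqrt{S_j(t)+e_j(t)^2},
\]
so that $S_j(t+1)=\omega_j(t)^2-G_j^{-2}p_j(t+1)^2$. For the clock we use
\[
m(t)=\tfrac12m(t-1)+|y(t)+\beta_0\sigma(t-1)|.
\]
The \emph{saturated controller} applies $u(t)=y(t)-\sigma(t)$, where $\sigma(t)$ is the point nearest to $y(t)$ in
\begin{equation}\label{eq:sat}
\bigl\{\sigma\in\R:\ \beta_0|\sigma|\le g\,m(t),\quad|\alpha_je_j(t)-\beta_j\sigma|\le G_j\omega_j(t)\ \ (1\le j\le n)\bigr\}.
\end{equation}
By induction, $S_j\ge0$ and this interval contains $0$. The state consists of $p_j(t)$ and $S_j(t)$ for $1\le j\le n$, together with $m(t-1)$ and $\sigma(t-1)$. That makes $2N-2$ numbers. Replacing the stored $S_j$ and $m$ by their absolute values defines $f$ and $h$ everywhere. These maps are continuous and semialgebraic, and $R$, $\eps$ and the $\alpha_j$ enter only through coefficients. Multiplying a record by a real number multiplies $u$ by that number.

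We need a lower bound on the room that \eqref{eq:sat} leaves. Since $\omega_j(t-1)\le\omega_j(t)+|p_j(t)|\le2\omega_j(t)+|y(t)|$,
\[
|y(t)+\beta_j\sigma(t-1)|=|e_j(t)+\alpha_je_j(t-1)|\le2\omega_j(t)+|y(t)|/4.
\]
Guard $j$ admits all $|\sigma|\le G_j\omega_j(t)/(2\beta_j)$. Hence the constraint of model $j$ in \eqref{eq:sat} admits all $|\sigma|\le\mu_j(t)$, where
\[
\mu_0(t)=\frac{g\,m(t)}{\beta_0},\qquad\mu_j(t)=\frac{G_j}{4\beta_j}\Bigl(|y(t)+\beta_j\sigma(t-1)|-\frac{|y(t)|}4\Bigr)\quad(j\ge1).
\]
Thus $\sigma(t)$ lies between $0$ and $y(t)$, and
\begin{align}
u(t)\ne0\quad&\Longrightarrow\quad|\sigma(t)|\ge\min_{0\le j\le n}\mu_j(t),\label{eq:room}\\
|\sigma(t-1)|\le|y(t)|/(2\beta_1)\quad&\Longrightarrow\quad\mu_j(t)\ge r(T)|y(t)|/16\quad(j\ge1).\label{eq:room2}
\end{align}

\subsection{Verification of the gain bound}
The reference response starts with the guards at rest, whereas disturbances may act at any time. The next lemma shows that when the clock leaves little room, the past has at most a negligible adverse effect on the guards.

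\begin{lemma}\label{lem:pre}
Under the saturated controller, if $y(t)=1$ and $m(t)\le\eps$, then $-\rho\le p_j(t)\le\eps$ for $1\le j\le n$.
\end{lemma}

\begin{proof}
We first show that $\beta_0|\sigma(\tau)|\ge(|y(\tau)|-m(\tau))/2$ for every $\tau$. We may assume that $u(\tau)\ne0$ and $m(\tau)<|y(\tau)|$. Then $\beta_0|\sigma(\tau-1)|\le2|y(\tau)|$, so \eqref{eq:room2} gives $\beta_0\mu_j(\tau)\ge|y(\tau)|$ for $j\ge1$. Also, since $g\,m(\tau-1)\ge\beta_0|\sigma(\tau-1)|$,
\[
\beta_0\mu_0(\tau)\ge\tfrac12\beta_0|\sigma(\tau-1)|+|y(\tau)+\beta_0\sigma(\tau-1)|\ge|y(\tau)|/2.
\]
The claim follows from \eqref{eq:room}. Together with the definition of $m(\tau+1)$, it yields
\begin{equation}\label{eq:alt}
-\sgn(y(\tau))\,y(\tau+1)\ge|y(\tau)|/2-m(\tau+1).
\end{equation}
Put $\psi(\tau)=|y(\tau)|+m(\tau)$. By \eqref{eq:alt} and $m(\tau)\le2m(\tau+1)$, we have $\psi(\tau)\le4\psi(\tau+1)$. Further,
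\[
p_j(\tau+1)=\alpha_jy(\tau)-\beta_j\sigma(\tau)-\alpha_jp_j(\tau),\qquad\beta_j|\sigma(\tau)|\le\beta_j\eps^{4T-6}m(\tau)\le\alpha_jm(\tau).
\]
As $\alpha_j\le1/8$, induction gives $|p_j(\tau)|\le8\alpha_j\psi(\tau)\le\psi(\tau)$ for all $\tau$. In particular $|p_j(t)|\le16\alpha_j\le\rho$. Finally, \eqref{eq:alt} forces $y(t-1)\le0$, so
\[
p_j(t)\le\alpha_j\bigl(y(t-1)+m(t-1)+\psi(t-1)\bigr)=2\alpha_jm(t-1)\le\eps.\qedhere
\]
\end{proof}

\begin{proposition}[Saturated control, upper bound]\label{prop:upper}
The saturated controller achieves level $\gamma$ for $\M$. Hence Theorem~\ref{thm:main}(i) holds.
\end{proposition}

\begin{proof}
The guards satisfy \eqref{eq:con} because $S_j\ge0$. For the clock, $y(t)+\beta_0\sigma(t-1)=e_0(t)+\alpha_0e_0(t-1)$ gives $\|m\|_t\le4\|e_0\|_t$. Hence $\|p_0\|_{t+1}\le(\alpha_0+4g)\|e_0\|_t\le G_0\|e_0\|_t$. The rest of the proof concerns the target.

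\paragraph{Episodes:}
Cut a given finite horizon just before each time $t$ with $|e_*(t)|\ge|y(t)|$. At all other times, $0<u(t-1)/y(t)<2$. So within each piece $u$ has constant sign, and it can vanish only at the last instant. Delete that instant if it does, and call what remains an \emph{episode}. By symmetry, assume that $0<u\le y$ on the episode. It suffices to prove, for each episode $[t',t'']$, that
\begin{equation}\label{eq:epi}
\sum_{t=t'}^{t''}u(t)^2\le\Gamma^2\Bigl(y(t')^2+\sum_{t=t'+1}^{t''}e_*(t)^2\Bigr).
\end{equation}
For $t'<t\le t''$ we have $y(t)>0$ and $\sigma(t-1)\ge0$, so
\begin{equation}\label{eq:grow}
\mu_0(t)\ge g\Bigl(\frac{y(t)}{\beta_0}+\sigma(t-1)\Bigr),\qquad\mu_j(t)\ge\frac{G_j}8\Bigl(\frac{y(t)}{\beta_j}+\sigma(t-1)\Bigr)\quad(j\ge1).
\end{equation}
By \eqref{eq:room}, $\sigma$ is nondecreasing on the episode. It follows that $y(t-1)=u(t-1)+\sigma(t-1)\le3y(t)$.

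\paragraph{Growth:}
Take any instant of the episode as time $0$, and scale so that $y(0)=1$. The next estimates hold for those times $1\le t\le H$ that belong to the episode. There $y(t)\ge3^{-H}$, so $\mu_j(t)\ge r(T)/C$ for $j\ge1$. Since $\mu_0(1)=g\,m(1)/\beta_0$ and $\mu_0(t)\ge g\sigma(t-1)$,
\begin{equation}\label{eq:clock}
\sigma(t)\ge\min\bigl\{\eps^{4(T-t)-2}m(1),\ r(T)/C\bigr\}.
\end{equation}
Suppose that $\sigma(k)\ge r(T)/C$, where $k$ is $T-1$ or $T$. Then $\mu_0\ge R$ after time $k$, and induction with \eqref{eq:duty}, \eqref{eq:room} and \eqref{eq:grow} gives
\begin{equation}\label{eq:ladder}
\sigma(k+i)\ge r(T+i)/C\quad(0\le i<T),\qquad\sigma(k+T)\ge R/C.
\end{equation}
As $m(1)\ge y(1)\ge1/3$, \eqref{eq:clock} shows that \eqref{eq:ladder} always applies with $k=T$. Consequently $y(t)\le(C/R)\,y(t+H)$ whenever both times lie in one episode.

\paragraph{Shape of a violation:}
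Suppose that an episode violates \eqref{eq:epi}, and label its last instant $H-1$. We claim that, for large $R$, it contains $[0,H-1]$, and that after scaling to $y(0)=1$,
\begin{equation}\label{eq:shape}
(y(0),\dots,y(H-1))\in\Y,\qquad0\le\sigma(t)\le\rho\quad(0\le t<H).
\end{equation}
Otherwise, take counterexamples with $R\to\infty$. In this paragraph only, replace $y$ and $u$ by zero before the episode, and scale so that $\sum_{t=0}^{H-1}y(t)^2=1$. By the growth estimate, the energy of $y$ and $u$ before time $0$ is $O(R^{-2})$. A subsequence therefore converges to $y,u\in\R^H$ with $|y|=1$ and $|u|\ge\Gamma_\circ|e_*|$, where $u(-1)=0$. Put $z(t)=\sum_{\tau=0}^t|e_*(\tau)|$. Then $0\le u\le y\le z$, while $|z|\le\Gamma_\circ|e_*|$ by the definition of $\Gamma_\circ$. So $u=y=z$, and this vector is a positive multiple of $y^\circ$. The claim thus holds far along the subsequence, a contradiction.

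\paragraph{The past of a violation:}
Next we show that $m(0)\le\eps$. Suppose not. If $m(0)\ge2\eps^{-3}$, then $m(1)\ge\eps^{-3}$. Otherwise $|\sigma(-1)|\le(1+2\eps^{-3})/\beta_0\le1/(2\beta_1)$, and \eqref{eq:room} and \eqref{eq:room2} give
\[
m(1)\ge\beta_0\sigma(0)\ge\min\{g\eps,\ \beta_0r(T)/16\}=\eps^{-3}.
\]
In both cases \eqref{eq:clock} lets us apply \eqref{eq:ladder} with $k=T-1$. Then $\sigma(H-1)\ge R/C$, contrary to \eqref{eq:shape}. So $m(0)\le\eps$, and by Lemma~\ref{lem:pre} each $q_j=-p_j(0)$ lies in $[-\eps,\rho]$. If the episode contained time $-1$, we would have $m(0)\ge1$. The episode is therefore exactly $[0,H-1]$, and the violation says that $J(y,\sigma)>\Gamma^2$.

\paragraph{Comparison:}
We prove by induction that $\sigma(t)\ge\bar\sigma_y(t)-K\eps$. For $t<T$ this is clear. For $T\le t<H$, $\sigma(t)$ is the right endpoint of \eqref{eq:sat}, so we examine each constraint.

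By \eqref{eq:grow} and \eqref{eq:clock}, the clock admits $g\sigma(T-1)\ge\eps^{-2}/3$. By \eqref{eq:duty}, \eqref{eq:grow} and \eqref{eq:ladder}, a guard that is not on duty admits $Rr(t)/C$. Both values exceed $\bar\sigma(t)$, by \eqref{eq:ref}. For the guard on duty, $S_j(0)\ge0$ gives $\omega_j(t)^2\ge W_j(t)$. By Lemma~\ref{lem:mon} and the induction hypothesis, its right endpoint is at least
\[
\varphi_t(y,q_j,\sigma)\ge\varphi_t\bigl(y,\max\{q_j,0\},\max\{\sigma,\bar\sigma\}\bigr)-K\eps\ge\bar\sigma(t)-K\eps.
\]
This completes the induction. Now \eqref{eq:Jmon} and \eqref{eq:flat} give $J(y,\sigma)\le\Gamma_*^2+K\eps\le\Gamma^2$. Hence no episode violates \eqref{eq:epi}.
\end{proof}

\section{A necessary condition on the memory}\label{sec:lower}
We now consider arbitrary controllers. The first lemma recovers an approximate form of \eqref{eq:con} from a slightly larger gain bound with zero initial state.

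\begin{lemma}\label{lem:rest}
There are $\gamma'>\gamma$ and an integer $L$ such that the following holds for every causal controller with gain at most $\gamma'$. Feed it $L$ zeros and call the next instant time $0$. Then for every record, every $0\le t<T+H$ and every model in $\M$, the quantities of Lemma~\ref{lem:pred} satisfy
\begin{equation}\label{eq:relax}
\|p\|_{t+1}^2\le G^2\|e\|_t^2+\eps\|y\|_t^2.
\end{equation}
\end{lemma}

\begin{proof}
As $b\ne0$, the gain bound with $w=v=0$ forces $u=0$ while the zeros are fed. Fix a model and a record up to time $t$, and put $y(t+1)=p(t+1)$. Let $x(0),\dots,x(t+1)$ attain $l(t+2)$ in \eqref{eq:past}. This maximizer can be taken linear in the data $y(\tau),u(\tau)$, $0\le\tau\le t$.

Extend it by $x(-k)=\hat a^kx(0)$ for $0<k<L$ and $x(-L)=0$. At negative times take $v=-cx$ and $w(\tau)=x(\tau+1)-ax(\tau)$. The result is a closed-loop trajectory that starts at rest. We have $|\hat a|<1$, $1-a\hat a=P/\gamma^2$ and $X\hat a=aP$. Therefore, as $L\to\infty$,
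\[
\sum_{\tau<0}\bigl(\gamma^2w(\tau)^2+\gamma^2v(\tau)^2-x(\tau)^2\bigr)\to\frac{\gamma^2(1-a\hat a)^2+(X-P)\hat a^2}{1-\hat a^2}\,x(0)^2=Px(0)^2.
\]
Both $x(0)^2$ and the total energy of $(w,v)$ are bounded by a multiple of $\|y\|_t^2+\|u\|_t^2$, uniformly in $L$. The gain bound and Lemma~\ref{lem:pred} thus give
\[
\|p\|_{t+1}^2\le G^2\|e\|_t^2+\kappa\bigl(\|y\|_t^2+\|u\|_t^2\bigr).
\]
Here $\kappa$ is independent of the controller and the record, and tends to $0$ as $L\to\infty$ and $\gamma'\downarrow\gamma$. For the target, the left side is $\|u\|_t^2$, and $\|e\|_t\le\|y\|_t+\|u\|_{t-1}$. Once $\kappa\le\frac12$, induction gives $\|u\|_t\le C\|y\|_t$ for $t<T+H$. Taking $\kappa$ smaller still proves \eqref{eq:relax}.
\end{proof}

\begin{proposition}[Forced response]\label{prop:forced}
For every causal controller with gain at most $\gamma'$ there are a record and a number $\lambda\ne0$ with the following property. Continue the record by $\lambda y$, where $y\in\Y$, and write the resulting $H$ inputs as $\lambda(y-\sigma)$. Then
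\begin{equation}\label{eq:forced}
|\sigma-\bar\sigma_y|\le K\bigl(|y-y^*|^2+\sqrt\eps\bigr),
\end{equation}
where $K$ does not depend on the controller.
\end{proposition}

\begin{proof}
Begin with the $L$ zeros of Lemma~\ref{lem:rest}.

\paragraph{Waiting:}
We find a further record of length at most $T$, and a scale $\lambda$, for which the following holds. Put time $0$ at the start of the continuation and divide all signals by $\lambda$, which preserves \eqref{eq:rec} and \eqref{eq:relax}. Then, for every continuation in $\Y$,
\begin{equation}\label{eq:wait}
|y(t)|\le C\eps\quad(t<0),\qquad|\sigma(t)|\le C\eps\quad(t<T).
\end{equation}
If every $y\in\Y$, fed directly after the zeros, gives $|\sigma(t)|\le\eps$ for all $t<T$, take the empty record and $\lambda=1$.

Otherwise fix $\tilde y\in\Y$ for which this fails, and put $Z(k)=1+\|p_0\|_k$ along it. By \eqref{eq:rec}, $\beta_0|\sigma(t)|\le CZ(t+1)$. As $T\ge4$, we get $Z(T)\ge\eps^{3-4T}/C\ge\eps^{-3T}$, whereas $Z(0)=1$. So $Z(k)\ge\eps^{-3}Z(k-1)$ for some $1\le k\le T$. Take the record $\tilde y(0),\dots,\tilde y(k-1)$ and $\lambda=p_0(k)$, so that $|\lambda|\ge\eps^{-3}Z(k-1)/2$.

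After shifting and scaling, $y$, $p_0$ and $e_0$ are bounded by $C\eps^3$ at negative times, and $\sigma$ by $C/\beta_0$. Moreover $p_0(0)=1=y(0)$, so the clock has predicted the jump exactly and $\|e_0\|_0\le C\eps^3$. Induction with \eqref{eq:relax} gives $\|p_0\|_{t+1}\le C\eps^{-1-4t}$. Hence $|\sigma(t)|\le C\eps^{-1-4t}/\beta_0\le C\eps$ for $0\le t<T$, which proves \eqref{eq:wait}.

\paragraph{The guards:}
We show by induction that $|\sigma(t)|\le\bar\sigma_y(t)+K\eps$ for $0\le t<H$. For $t<T$ this is \eqref{eq:wait}. Let $j$ be on duty at $t$. By \eqref{eq:wait}, both $|p_j(0)|$ and $\|e_j\|_{-1}$ are at most $K\eps$. So \eqref{eq:relax} gives $p_j(t+1)^2\le G_j^2W_j(t)+K\eps$. By \eqref{eq:rec} and Lemma~\ref{lem:mon},
\[
|\sigma(t)|\le\varphi_t(y,-p_j(0),\sigma)+K\eps\le\varphi_t(y,K\eps,\bar\sigma+K\eps)+K\eps\le\bar\sigma(t)+K\eps.
\]

\paragraph{The target:}
By \eqref{eq:wait} and \eqref{eq:relax} for the target, $J(y,\sigma)\le\Gamma^2+C\eps$. Let $\sigma'=\bar\sigma_y+K\eps\ge\sigma$ be the bound just proved. By \eqref{eq:Jmon}, \eqref{eq:Gamma} and \eqref{eq:flat},
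\[
\frac1C\sum_{t=0}^{H-1}\bigl(\sigma'(t)-\sigma(t)\bigr)\le J(y,\sigma)-J(y,\sigma')\le K\bigl(|y-y^*|^2+\sqrt\eps\bigr).
\]
All terms on the left are nonnegative, and \eqref{eq:forced} follows.
\end{proof}

No regularity has been used so far. Every controller that meets the bound must nearly reproduce the reference response, and we can now count the states that this takes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:rank} there is a subspace $V\subset\R^H$ of dimension $2n-2=2N-6$, supported on the times $1,\dots,T-1$, on which the derivative of $y\mapsto\bar\sigma_y$ at $y^*$ is bounded below by $1/K$. Put $s=\eps^{1/4}$. Then $y^*+sz\in\Y$ for all $z$ in the unit ball of $V$.

Suppose that a $D$-regular controller with $d<2N-6$ states has gain at most $\gamma'$. Feed it the record of Proposition~\ref{prop:forced}, followed by $\lambda(y^*+sz)$. By Lemma~\ref{lem:coll}, two points $z,z'$ of that ball with $|z-z'|\ge\eta$ give the same state $\xi(T)$, where $\eta$ depends only on $N$ and $D$. The two measurement sequences agree from time $T$ on, so the two responses $\sigma$ do too. Both reference responses vanish before time $T$. Taylor's theorem and \eqref{eq:forced} now give
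\[
s\eta/K-Ks^2\le|\bar\sigma_{y^*+sz}-\bar\sigma_{y^*+sz'}|\le K(s^2+\sqrt\eps)=2Ks^2.
\]
As $\eta$ and $K$ depend neither on $\eps$ nor on the controller, this is false for small $\eps$.
\end{proof}

\section{Second-order models}\label{sec:second}
We finally allow $x$ and $w$ in \eqref{eq:sys} to have two components, keeping $u$ and $y$ scalar. A much simpler construction then gives an arbitrarily large penalty for a short memory.

\begin{theorem}[Unbounded loss]\label{thm:second}
For all $N\ge2$, $D\ge1$ and $\Theta\ge1$ there are $\gamma>0$ and $N$ models with the following properties. One model is scalar. The others are stable, of order two, and have $y=v$. A linear time-invariant controller with $2N-2$ states has gain at most $\gamma$, but no $D$-regular controller with fewer states has gain at most $\Theta\gamma$.
\end{theorem}

\begin{proof}
In this proof $n=N-1$. Fix distinct points $z_1,\dots,z_n$ on the unit circle with $\operatorname{Im}z_j>0$ and $\operatorname{Re}z_j\le-\frac12$, and let $z_{n+j}=\bar z_j$. We choose $a\ge2$ large and then $\delta>0$ small. Put $\zeta_j=(1-\delta^3)z_j$ and $\gamma=16a\delta^{-3}$. The scalar model is $(a,b,c)=(a,\delta^{-3},\delta^3)$. Identifying $\R^2$ with $\mathbb C$, the others are
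\[
x(t+1)=\zeta_jx(t)+\delta^{-2}u(t)+w(t),\qquad y(t)=v(t),\qquad1\le j\le n.
\]

\paragraph{Upper bound:}
Use the real controller $u=-aQy$, where
\[
Q(z)=\prod_{j=1}^{2n}\frac{z-\zeta_j}{z-(1-\delta)z_j}=\prod_{j=1}^{2n}\Bigl(1-\frac{\delta-\delta^3}{z/z_j-1+\delta}\Bigr).
\]
Let $|z|\ge1$. Each factor has modulus at most $2$, and equals $1+O(\sqrt\delta)$ unless $|z-z_j|\le\sqrt\delta$. The exception occurs for at most one $j$, so every subproduct has modulus at most $3$. If it does not occur, then $z-a+aQ(z)=z+O(a\sqrt\delta)$. If it does, then $\operatorname{Re}(z/z_j-1+\delta)\ge\delta/2$, and so $\operatorname{Re}(z-a+aQ(z))\le-\frac12+O(a\sqrt\delta)$. In both cases $|z-a+aQ(z)|\ge\frac14$.

The scalar loop $x=(w-abQv)/(z-a+aQ)$ is therefore stable, with gain at most $4(1+3a\delta^{-3})\le\gamma$. The other loops are $x=(w-a\delta^{-2}Qv)/(z-\zeta_j)$. Since $|Q(z)/(z-\zeta_j)|\le3/\delta$, their gain is at most $(1+3a)\delta^{-3}\le\gamma$.

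\paragraph{Lower bound:}
Consider a controller with gain at most $\Theta\gamma$. Feed it $L$ zeros before time $0$, where $a^{L-2}\ge\delta^{-3}$. As before, it responds with $u=0$. Given a record up to time $t\ge0$, put $p(\tau+1)=ay(\tau)+u(\tau)$ and
\[
v(\tau)=\sum_{k=\tau+1}^ta^{\tau-k}\bigl(p(k)-y(k)\bigr),\qquad cx(\tau)=y(\tau)-v(\tau)\qquad(-L<\tau\le t).
\]
With $x(-L)=v(-L)=0$, this is a trajectory of the scalar model. Its only nonzero disturbance is $w(-L)$, and $|w(-L)|\le|v(-1)|$. Also $\|v\|_t\le\|y-p\|_t/(a-1)$. Taking $w(t)=v(t+1)=0$ gives $cx(t+1)=p(t+1)$, so the gain bound implies $|p(t+1)|\le46\Theta\|y-p\|_t$. By induction, every record $y$ in the unit ball of $\R^{2n}$ produces inputs $u\in\R^{2n}$ with $|u+ay|\le C_\Theta$, where $C_\Theta$ depends only on $n$ and $\Theta$.

Suppose that the controller is $D$-regular with $d<2n$. By Lemma~\ref{lem:coll}, two such records at distance at least $\eta$ lead to the same state. For large $a$, their inputs differ by $|\Delta u|\ge a\eta-2C_\Theta\ge1$. Extend both records by zeros and use them as the noise of second-order model $j$, with $w=0$. Each state trajectory has $\ell_2$ norm at most $\Theta\gamma$. From time $2n$ on the inputs agree, so the difference of the states decays like $|\zeta_j|^t$. Therefore
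\[
\Bigl|\sum_{t=0}^{2n-1}\zeta_j^{2n-1-t}\Delta u(t)\Bigr|\le\delta^2\sqrt{1-|\zeta_j|^2}\cdot2\Theta\gamma\le32\Theta a\sqrt{2\delta}.
\]
As $\Delta u$ is real, this holds for all $2n$ points $\zeta_j$. Their Vandermonde matrix has a bounded inverse as $\delta\to0$. Hence $|\Delta u|<1$ for small $\delta$, a contradiction.
\end{proof}

\section{Conclusions}
For $N$ scalar models with noisy measurements, an achievable gain bound can require $2N-6$ controller states, if the updates are continuous or semialgebraic of bounded complexity. Within this class, no general design can save more than six of the $2N$ numbers used by \citet{KR22}. In particular, for $N>6$ one state per model is not always enough. With second-order models whose output is pure noise, linear memory can be needed even to come within a prescribed factor of the optimal gain. We have not determined the exact additive constant for scalar models, nor whether a number of states independent of $N$ keeps their gain within a fixed factor of the optimum.

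\end{document}
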